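# Timing MPLP: Unique Beliefs and Linear Convergence for Binary and Switchable MAP LP-Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

On binary pairwise models, the fixed points of the MPLP algorithms of Globerson and Jaakkola solve the LP relaxation of MAP. We show that all these fixed points have the same beliefs, and that the unmodified updates reach a fixed point at a linear rate that does not depend on the potentials. On bounded degree graphs, $O(n^2\log(n/\epsilon))$ sweeps suffice, both for the edge based algorithm in random order and for the node based algorithm in cyclic order. The edge based algorithm also has expected error $O(1/\sqrt T)$ per edge after $T$ sweeps, whatever the size and degrees of the graph, and both of its rates are tight. We then show that a capped version of the cluster update converges monotonically to the LP optimum, at a polynomial linear rate, for clusters and label sets of any size, provided each potential is supermodular up to reversals of label orders.

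---

Message passing algorithms are a standard way to optimize the linear programming (LP) relaxation of the MAP problem. Among the simplest is the MPLP algorithm of Globerson and Jaakkola [3]. They showed that its upper bounds decrease, that its messages have a limit point which is a fixed point, and that for binary variables a fixed point yields the LP optimum.

This leaves open how long one has to wait. Tarlow et al. [17] pointed out that no polynomial guarantee was known for MPLP, even on binary submodular energies. The strongest result we know of for unsmoothed methods of this kind is due to Voráček and Werner [18]. They prove that the iterates converge, and that the updates become smaller than $\epsilon$ within $O(1/\epsilon)$ sweeps. The hidden constant is exponential in the size of the model, and the bound concerns the size of the updates rather than the distance to the solution.

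Here we bound the distance to the solution itself, with a number of sweeps that is polynomial in the size of the model and logarithmic in $1/\epsilon$. We measure progress by the Euclidean distance of the messages from a fixed point, instead of by the dual objective. For binary pairwise models this applies to the original updates. For larger clusters and label sets it applies once the amount a node passes to a cluster is capped.

## 1 The MPLP Algorithms

Let $G=(V,E)$ have $n$ nodes, $m$ edges and degrees $d_i\ge1$, and put $Q=\sum_i d_i^2$. Fig. 1 gives the edge based (EMPLP) and node based (NMPLP) updates of [3], with the schedules we analyze. For binary variables we prove the following.

- The fixed point beliefs are unique, and are a 1-Lipschitz function of the local fields.
- Messages, beliefs and bounds converge linearly. Each factor of two in accuracy costs $O(nQ)$ sweeps, for all potentials.
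- For potentials in $[-1,1]$ and zero initial messages, EMPLP has expected error at most $\epsilon$ per edge after $O(1/\epsilon^2)$ sweeps, on every graph.
- For integer couplings and fields, an exact LP optimum can be read from the beliefs after polynomially many sweeps.

Sec. 6 extends linear convergence beyond binary pairwise models. Sec. 8 shows that the EMPLP rates cannot be improved, and that NMPLP may cycle when the variables are not binary.

> **EMPLP.** A sweep consists of $m$ steps. Each step draws an edge $ij$ uniformly and independently, and applies the following rule and its mirror image simultaneously:
> $$\lambda_{ji}(x_i)\leftarrow-\tfrac12\lambda_i^{-j}(x_i)+\tfrac12\max_{x_j}\left[\lambda_j^{-i}(x_j)+\theta_{ij}(x_i,x_j)\right].$$
>
> **NMPLP.** A sweep visits $i=1,\dots,n$ in order, and sets for all $j\in N(i)$
> $$\gamma_{ij}(x_j)\leftarrow\max_{x_i}\Big[\theta_{ij}(x_i,x_j)-\gamma_{ji}(x_i)+\tfrac{2}{d_i+1}\sum_{k\in N(i)}\gamma_{ki}(x_i)\Big].$$

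Figure 1: The two algorithms. Here $\lambda_i^{-j}=\sum_{k\in N(i)\setminus j}\lambda_{ki}$. The initial messages are arbitrary.

## 2 The Binary MAP Problem and its LP Relaxation

The MAP problem is to maximize $\sum_{ij\in E}\theta_{ij}(x_i,x_j)$. Its LP relaxation maximizes the expectation of this sum over edge distributions that agree on their node marginals. We denote the optimal value of the relaxation by $\mathrm{LP}$.

Until Sec. 6 we take $x_i\in\{\pm1\}$. After dropping constants,
$$\theta_{ij}(x_i,x_j)=J_{ij}x_ix_j+a_{ij}x_i+a_{ji}x_j .$$
The *field* at node $i$ is $\theta_i=\sum_ja_{ij}$. Let $\sigma_{ij}=\pm1$ be the sign of $J_{ij}$, with $\sigma_{ij}=1$ if $J_{ij}=0$. We write $\sigma$ when the edge is clear. Each edge gives two *arcs*, $ij$ and $ji$. Norms without a subscript are Euclidean.

We consider messages up to additive constants, so a message $\lambda(x)$ is identified with the number $\frac12(\lambda(1)-\lambda(-1))$. Let $\mathrm{clip}(h,\eta)$ be the point of $[-\eta,\eta]$ closest to $h$. We split any vector $h$ on the arcs as
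$$y_{ij}=\mathrm{clip}(h_{ij},|J_{ij}|),\qquad e_{ij}=h_{ij}-y_{ij}.\tag{1}$$
The function $\max_{x_i}[J_{ij}x_ix_j+h_{ij}x_i]$ of $x_j$ is then identified with $\sigma y_{ij}$. Both parts in Eq. 1 are nondecreasing in $h_{ij}$. So, if $\Delta$ denotes the difference between two evaluations,
$$(\Delta y_{ij})^2+(\Delta e_{ij})^2\le(\Delta h_{ij})^2.\tag{2}$$

For EMPLP, put $u_{ij}=a_{ij}-\lambda_{ji}$. The belief is $b_i=\sum_j\lambda_{ji}=\theta_i-\sum_ju_{ij}$, and the update on each arc of the chosen edge becomes
$$h_{ij}=b_i+u_{ij},\qquad u_{ij}\leftarrow\tfrac12(h_{ij}-\sigma y_{ji}),\qquad b_i\leftarrow\tfrac12(h_{ij}+\sigma y_{ji}).\tag{3}$$
For NMPLP, define $y$ by $\gamma_{ji}=a_{ij}+\sigma y_{ji}$, and scale the belief by $1/(d_i+1)$. The update at node $i$ becomes
$$b_i=\frac{\theta_i+\sum_j\sigma_{ij}y_{ji}}{d_i+1},\qquad h_{ij}=2b_i-\sigma y_{ji},\qquad y_{ij}\leftarrow\mathrm{clip}(h_{ij},|J_{ij}|).\tag{4}$$

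## 3 The LP Dual and the Fixed Points

Every $u$ gives an upper bound on $\mathrm{LP}$, namely the dual decomposition objective [16]
$$D(u)=\sum_i\Big|\theta_i-\sum_ju_{ij}\Big|+\sum_{ij\in E}\max_{x_i,x_j}\left[J_{ij}x_ix_j+u_{ij}x_i+u_{ji}x_j\right].$$
An EMPLP step minimizes $D$ over $(u_{ij},u_{ji})$, so it never increases $D$. Once every edge has been updated, $D$ equals the objective of [3].

Call $\phi$ a *flow* if $\phi_{ji}=-\sigma\phi_{ij}$ and $|\phi_{ij}|\le|J_{ij}|$ on all arcs. Any $y$ in the box $\mathcal B=\{y:|y_{ij}|\le|J_{ij}|\}$ defines a flow $\phi(y)_{ij}=\frac12(y_{ij}-\sigma y_{ji})$. At a flow, the edge terms of $D$ equal $|J_{ij}|$. It follows that
$$u=\phi+\tfrac12e\quad\Longrightarrow\quad D(u)\le\sum_{ij\in E}|J_{ij}|+\|b\|_1+\tfrac12\|e\|_1,\tag{5}$$
where $b_i=\theta_i-\sum_ju_{ij}$. By the *bound* of an algorithm we mean $D(u)$ for EMPLP and $D(\phi(y))$ for NMPLP.

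By Eqs. 3 and 4, both algorithms have the fixed point conditions
$$(d_i+1)b_i=\theta_i+\sum_j\sigma_{ij}y_{ji},\qquad y_{ij}+\sigma y_{ji}=2b_i-e_{ij},\qquad y\in\mathcal B,\qquad e_{ij}y_{ij}=|e_{ij}J_{ij}|.\tag{6}$$
The corresponding EMPLP messages are $u_{ij}=y_{ij}+e_{ij}-b_i=\phi(y)_{ij}+\frac12e_{ij}$. Let $Y$ be the set of those $y$ that occur in a solution of Eq. 6. It is compact. It is nonempty by Brouwer's theorem, applied on $\mathcal B$ to the map that performs Eq. 4 at all nodes at once.

**Proposition 1** *All fixed points have the same $b=b^*$ and the same $e=e^*$. If the fields change by $\Delta\theta$ and $J$ is unchanged, then $\|\Delta b^*\|\le\|\Delta\theta\|$.*

Compare two evaluations of Eq. 4 at node $i$. Since $\sum_j\sigma_{ij}\Delta y_{ji}=(d_i+1)\Delta b_i-\Delta\theta_i$, expanding the squares gives
$$\sum_j(\Delta h_{ij})^2=\sum_j(\Delta y_{ji})^2-4(\Delta b_i)^2+4\Delta b_i\Delta\theta_i .$$
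With Eq. 2, this relates the outgoing messages to the incoming ones:
$$\sum_j\left[(\Delta y_{ij})^2+(\Delta e_{ij})^2\right]+4(\Delta b_i)^2\le\sum_j(\Delta y_{ji})^2+4\Delta b_i\Delta\theta_i.\tag{7}$$
For two fixed points, the $y$ terms cancel when we sum over $i$. What remains is $\|\Delta e\|^2+4\|\Delta b\|^2\le4\,\Delta b\cdot\Delta\theta$, which proves both claims.

**Proposition 2** *Let $w_i=\mathrm{sign}(b^*_i)\in\{0,\pm1\}$. The relaxation has an optimal solution with node means $w_i$, and*
$$\mathrm{LP}=\sum_{ij\in E}|J_{ij}|+\|b^*\|_1+\tfrac12\|e^*\|_1=D(\phi(y^*))\qquad\text{for all }y^*\in Y.$$
*If all $J_{ij}$ and $\theta_i$ are integers, every nonzero $|b_i^*|$ is at least $1/(n+2m)$.*

The optimality of $w$ is Proposition 4 of [3]. We also need the formula and the margin, so App. A gives a full proof.

## 4 Distance to the Fixed Points

Define a linear map $A$, with one row for each node and one for each edge, by
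$$(Ay)_i=\sum_jy_{ij},\qquad (Ay)_{ij}=y_{ij}+\sigma y_{ji}.$$
The orientation chosen for an edge affects only the sign of its row. By Eq. 6, every $y^*\in Y$ satisfies
$$(Ay^*)_i=\theta_i+(d_i-1)b_i^*-\sum_je^*_{ij},\qquad(Ay^*)_{ij}=2b_i^*-e^*_{ij}.\tag{8}$$
Thus $\mathrm{err}(y)=\|A(y-y^*)\|_1$ does not depend on the choice of $y^*$.

**Proposition 3** *We have $Y=\{y\in\mathcal B:\mathrm{err}(y)=0\}$. Moreover, every $y\in\mathcal B$ satisfies*
$$\mathrm{dist}(y,Y)\le\sqrt{2n}\;\mathrm{err}(y),\qquad D(\phi(y))-\mathrm{LP}\le\mathrm{err}(y).$$

Fix $y^*\in Y$ and put $\Delta y=y-y^*$. Suppose that $A\Delta y=0$. Then $(b^*,y,e^*)$ satisfies the two linear conditions in Eq. 6. Also,
$$\sum_{\text{arcs}}e^*_{ij}\Delta y_{ij}=\sum_i2b_i^*(A\Delta y)_i-\sum_{ij\in E}(Ay^*)_{ij}(A\Delta y)_{ij}=0 .$$
Each term on the left is nonpositive, because $e^*_{ij}y^*_{ij}=|e^*_{ij}J_{ij}|$ and $y\in\mathcal B$. So each term vanishes, and $y\in Y$.

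For the distance bound, note that the column of $A$ for an arc has two nonzero entries: a $1$ in a node row $i$, and some $\tau=\pm1$ in an edge row $k$. Form a network with two vertices, $(\cdot,+1)$ and $(\cdot,-1)$, for each row. For each arc and each $s=\pm1$, add a link from $(i,s)$ to $(k,\tau s)$ that carries $s$ times the value of $\Delta y$ on that arc. The absolute imbalances at the vertices sum to $2\,\mathrm{err}(y)$.

Decompose this network flow into cycles and simple paths, all agreeing with it in sign on every link. The paths have total value $\mathrm{err}(y)$ and at most $4n$ links each. Their sum therefore has norm at most $2\sqrt n\,\mathrm{err}(y)$. Let $z^s$ be the sum of the cycles, restricted to the links with index $s$, and put $z=\frac12(z^{+1}-z^{-1})$. Then $Az=0$, each coordinate of $z$ lies between $0$ and that of $\Delta y$, and $\|\Delta y-z\|\le\sqrt{2n}\,\mathrm{err}(y)$. The first claim gives $y^*+z\in Y$, as required.

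Finally, $\phi(y)_{ij}=y_{ij}-\frac12(y_{ij}+\sigma y_{ji})$. Hence the node terms of $D(\phi(y))$ and $D(\phi(y^*))$ differ by at most $\mathrm{err}(y)$ in total. The edge terms are equal, so Prop. 2 gives the last claim.

## 5 Convergence Properties

Let $W^2$ be the sum of the squares of all $J_{ij}$, all $a_{ij}$, the initial messages and the initial beliefs. For potentials in $[-1,1]$ and zero initial messages, $W=O(\sqrt m)$. The following is our main result for the unmodified updates. All constants hidden in $O(\cdot)$ are absolute.

**Proposition 4** *Consider any binary pairwise model and any initial messages.*

1. *The NMPLP messages converge to a fixed point, and the EMPLP messages do so almost surely. For $0<\epsilon\le W$, after $O(nQ\log(nW/\epsilon))$ sweeps the messages are within $\epsilon$ of their limit, the beliefs are within $\epsilon$ of $b^*$, and the bound is within $\epsilon$ of $\mathrm{LP}$. For EMPLP these are bounds on expected errors.*
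2. *After $T$ sweeps of EMPLP, the expected bound is at most $\mathrm{LP}+O(W\sqrt{m/T})$. The best bound in the first $T$ sweeps of NMPLP is at most $\mathrm{LP}+O(W\sqrt{Q/T})$.*

In the proof, $\Delta$ denotes the difference from a fixed point. By Eq. 6, $(d_i+1)|b_i^*|\le\sum_j(|a_{ij}|+|J_{ij}|)$, so Cauchy–Schwarz gives $\sum_i(d_i+1)(b_i^*)^2=O(W^2)$. Consequently $b^*,y^*,e^*$ and $u^*$ all have norm $O(W)$.

**NMPLP.** Let $y^t,b^t,e^t$ be the values computed in sweep $t$. Node $i$ reads $y^t_{ji}$ for $j<i$, and $y^{t-1}_{ji}$ for $j>i$. Let $\|\cdot\|_\downarrow$ be the Euclidean norm restricted to the arcs $ji$ with $j>i$. When Eq. 7 is summed over the sweep, the other arcs cancel, and we obtain
$$\|\Delta y^t\|_\downarrow^2+R_t\le\|\Delta y^{t-1}\|^2_\downarrow,\qquad R_t=4\|\Delta b^t\|^2+\|\Delta e^t\|^2 .$$
By Prop. 1, $R_t$ is the same for all fixed points. So $\delta_t=\min_{y^*\in Y}\|y^t-y^*\|_\downarrow$ satisfies $\delta_t^2+R_t\le\delta_{t-1}^2$, and $\delta_0=O(W)$.

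By Eq. 4, the identities in Eq. 8 also hold for $(y^t,b^t,e^t)$, if each edge is oriented so that $i>j$. Since $2m\le Q$,
$$\mathrm{err}(y^t)\le\sum_i3d_i|\Delta b_i^t|+2\|\Delta e^t\|_1\le\sqrt{7QR_t}.$$
Part 2 now follows from Prop. 3 and $\sum_tR_t\le\delta_0^2$. Prop. 3 also gives $\delta_t^2\le14nQR_t$, and therefore
$$\delta_t^2\le\Big(1+\frac1{14nQ}\Big)^{-1}\delta_{t-1}^2 .$$
Since $R_t\le\delta_{t-1}^2$, the errors in the beliefs and the bound, and also $\mathrm{dist}(y^t,Y)$, are at most $n^{O(1)}\delta_{t-1}$.

It remains to show that the messages settle. Summing Eq. 7 over nodes $1,\dots,i$ of sweep $t+1$ gives $\sum_j(\Delta y^{t+1}_{ij})^2\le\|\Delta y^t\|_\downarrow^2$ for every fixed point. Taking the one nearest to $y^t$, we get $\|y^{t+1}-y^t\|\le(1+\sqrt n)\,\mathrm{dist}(y^t,Y)$. Summing this geometric series completes part 1.

**EMPLP.** In any state, let $h,y,e$ be given on all arcs by Eqs. 3 and 1. These are the values an edge would use if it were drawn next. Let $\bar e_{ij}$ be the value of $e_{ij}$ used when the edge was last drawn, and let $\bar e_{ij}=2u_{ij}$ if it has not been drawn yet. By Eq. 3, $u-\frac12\bar e$ is always a flow. With $\Delta\bar e=\bar e-e^*$, define
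$$\Phi=\|\Delta u\|^2+\|\Delta b\|^2+\tfrac14\|\Delta\bar e\|^2,\qquad R=8\|\Delta b\|^2+\|\Delta e\|^2+\|\Delta\bar e\|^2 .$$
After an update of edge $ij$, the new value of $(\Delta u_{ij})^2+(\Delta b_i)^2$ is $\frac12(\Delta h_{ij})^2+\frac12(\Delta y_{ji})^2$. By Eq. 2, the change in $\Phi$ is therefore at most the sum, over the two arcs of the edge, of
$$2\Delta b_i\Delta u_{ij}-\tfrac14(\Delta e_{ij})^2-\tfrac14(\Delta\bar e_{ij})^2 .$$
Averaging over the edges and using $\sum_j\Delta u_{ij}=-\Delta b_i$ gives
$$\mathbb E\,\Phi_{\rm new}\le\Phi-\frac R{4m}.\tag{9}$$
Initially $\Phi=O(W^2)$. By Eq. 5 and Prop. 2,
$$D(u)-\mathrm{LP}\le\|\Delta b\|_1+\tfrac12\|\Delta\bar e\|_1\le\sqrt{mR}.\tag{10}$$
Sum Eq. 9 over $mT$ steps. As $D$ never increases, the final state has $\mathbb E(D-\mathrm{LP})^2=O(mW^2/T)$, which is part 2.

For part 1, the definitions and the flow property give
$$(Ay)_i=\theta_i+(d_i-1)b_i-\sum_je_{ij},\qquad(Ay)_{ij}=b_i+\sigma b_j+\tfrac12(\bar e_{ij}+\sigma\bar e_{ji})-e_{ij}-\sigma e_{ji}.$$
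The same identities hold at a fixed point, with $\bar e=e^*$. Hence
$$\mathrm{err}(y)\le\sum_i2d_i|\Delta b_i|+2\|\Delta e\|_1+\tfrac12\|\Delta\bar e\|_1\le\sqrt{5QR}.$$
By Prop. 3, some fixed point has $\|\Delta y\|^2\le10nQR$. Since $\Delta u_{ij}=\Delta y_{ij}+\Delta e_{ij}-\Delta b_i$, this fixed point has $\Phi\le32nQR$. Let $\bar\Phi$ be the minimum of $\Phi$ over all fixed points. As $R$ is the same for all of them, Eq. 9 yields
$$\mathbb E\,\bar\Phi_{\rm new}\le\Big(1-\frac1{128\,mnQ}\Big)\bar\Phi .$$
This controls the beliefs, and also the bound by the first inequality of Eq. 10. One step moves $u$ by $O(\bar\Phi^{1/2})$, so the expected step lengths are dominated by a geometric series. Thus $u$ converges almost surely, at the stated rate. Its limit is a fixed point because $\bar\Phi\to0$ almost surely. This completes the proof of Prop. 4.

The linear rate turns the limiting statement of [3] into a finite one.

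**Proposition 5** *Let all $J_{ij}$ and $\theta_i$ be integers, and let $0<\delta\le\frac12$. After $O(nQ\log(n(1+W)/\delta))$ sweeps, set $w_i=\mathrm{sign}(b_i)$ if $|b_i|>\frac1{2(n+2m)}$, and $w_i=0$ otherwise. Then $w$ gives the node means of an exact LP optimum, always for NMPLP and with probability at least $1-\delta$ for EMPLP. If $J\ge0$, replacing the zeros of this optimal $w$ by ones gives a MAP assignment.*

Indeed, Prop. 4 and Markov's inequality give $\|b-b^*\|_\infty<\frac1{2(n+2m)}$ with the stated probability. The margin in Prop. 2 then forces $w=\mathrm{sign}(b^*)$. For $J\ge0$, the LP value of $w$ (Eq. 12 below) is the average of the values of two assignments, obtained by replacing all zeros by $1$ or all by $-1$. Neither value exceeds $\mathrm{LP}$, so both equal it.

## 6 Beyond pairwise potentials: Capped MPLP

Now let $x_i\in\{1,\dots,k_i\}$ with $k_i\ge2$, and consider maximizing a sum $\sum_c\theta_c(x_c)$ over $\ell$ clusters that cover the variables. The relaxation asks for cluster distributions that agree on single variables. We again write $\mathrm{LP}$ for its value.

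A function $g$ is *supermodular* if $g(x\vee x')+g(x\wedge x')\ge g(x)+g(x')$. Call the model *switchable* if each $\theta_c$ becomes supermodular when the label orders of some of its variables are reversed (cf. [14]). The reversed variables may differ from cluster to cluster. This class contains all binary pairwise models, and all submodular energies with any number of labels and any cluster size.

As in [7], we encode $x_i$ by spins $s_p$ with $p=(i,\alpha)$ and $1\le\alpha<k_i$, where $s_p=1$ if $x_i>\alpha$ and $s_p=-1$ otherwise. Let $N$ be the number of spins, $r_c$ the number of spins in cluster $c$, $r=\max_cr_c$, and $d_p$ the number of clusters containing $p$. We regard $\theta_c$ as a function on the valid encodings of $x_c$.

Switchability provides a sign vector $\sigma_c$ such that $\theta_c$, after its arguments are multiplied by $\sigma_c$, is supermodular on a lattice that contains $\pm\mathbf 1$. We subtract a constant so that $\theta_c(\sigma_c)+\theta_c(-\sigma_c)=0$. The dual objective is
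$$D(u)=\|b\|_1+\sum_c\Psi_c,\qquad b_p=-\sum_{c\ni p}u_{cp},\qquad\Psi_c=\max_s\,[\theta_c(s)+u_c\cdot s]\ge0 .$$
Agreement on single variables is the same as agreement on the means of the spins, so $\min D=\mathrm{LP}$ by LP duality.

*Capped MPLP* starts from $u^0=0$ and uses the caps
$$\eta_t=D(0)\,q^t,\qquad q=1-\frac1{160\,\ell Nr^4}.$$
In sweep $t=0,1,\dots$ it sets $v_p=\mathrm{clip}(b_p/d_p,\eta_t)$. Writing $v_c$ for the restriction of $v$ to $c$, it then updates all clusters in parallel by
$$g_c(s)=\theta_c(s)+(u_c+v_c)\cdot s,\qquad z_{cp}=\frac1{2r_c}\Big(\max_{s:\,s_p=1}g_c-\max_{s:\,s_p=-1}g_c\Big),\qquad u_c\leftarrow u_c+v_c-z_c.\tag{11}$$
This takes one computation of ordinary max-marginals per cluster. For binary variables, Eq. 11 with $v=b$, applied to one cluster at a time, is the GEMPLP update of [3] with single variable overlaps. The change is that a node now splits its belief among its clusters and caps each share. The caps are determined by the input.

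**Proposition 6** *On every switchable model, the bound $D(u^t)$ of capped MPLP is nonincreasing, the messages converge to a minimizer of $D$, and*
$$D(u^t)-\mathrm{LP}\le42\,\ell^2r^5D(0)\,q^t .$$
*In particular, an error $\epsilon\le D(0)$ is reached in $O(\ell Nr^4\log(2\ell rD(0)/\epsilon))$ sweeps.*

When degrees, cluster sizes and label sets are bounded, this is again $O(n^2)$ sweeps for each factor of two. The proof is in App. B. Its main point is that subtracting $z_c$ behaves like a Euclidean projection, up to an error of order $\eta_t^2$ in the squared distance.

## 7 Related Work

Optimality of fixed points for binary variables was proved for tree-reweighted max-product in [8] and for MPLP in [3]. Voráček and Werner [18] proved convergence of the iterates for max-sum diffusion and for max-marginal averaging, and EMPLP can be viewed as averaging between stars. Their theorem allows any number of labels and cyclic orders. Ours is narrower in that respect, but it replaces $1/\epsilon$ by $\log(1/\epsilon)$ and an exponential constant by a polynomial. Tarlow et al. [17] obtain polynomial time on binary submodular pairwise energies by scheduling and damping max-product so that it simulates augmenting paths. Rates polynomial in $1/\epsilon$ are known for smoothed updates [10, 12]. Hazan and Shashua [6] identify NMPLP as a member of their norm-product family.

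Linear rates are known for decomposable submodular minimization by methods that project onto base polytopes [1, 2, 13]. Prop. 3 and Lemma 2 below are signed analogues of the error bound of Ene, Nguyen and Végh [2]. Accelerated projection methods and maximum flow algorithms have better running times than ours on the problems they cover. Our contribution is a polynomial linear rate for the max-marginal updates of MPLP.

Several other ingredients have precedents. The bound $D(\phi)$ is the roof dual [5]. Eq. 7 is a reflection inequality of the kind used for Peaceman–Rachford splitting [11], and the potential in Eq. 9 resembles that of dual-free SDCA [15]. Geometrically decreasing steps for sharp problems go back to Goffin [4]. A box constraint related to our cap appears in [9].

## 8 Examples

**The EMPLP rates are tight.** Take a path with $n\ge3$ nodes, $J_{ij}=1$, $\theta_i=\frac1{3n}\cos\frac{\pi(i-1/2)}n$ and $a_{ij}=\theta_i/d_i$. Then $\sum_i\theta_i=0$ and $\frac16\le\|\theta\|_1\le\frac13$. The flow $\phi_{i,i+1}=\sum_{k\le i}\theta_k$ and the all-ones assignment show that $\mathrm{LP}=m$.

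Start from $u=0$. By induction, $u_{ji}=-u_{ij}$ and $\|b\|_1\le\frac13$ at all times. Indeed, these imply $|u_{i,i+1}|=|\sum_{k\le i}(\theta_k-b_k)|\le\frac23$. So nothing is clipped, and Eq. 3 replaces $b_i$ and $b_j$ by their average, which preserves both properties. In particular $u$ is a flow, and $D-\mathrm{LP}=\|b\|_1$.

The vector $\theta$ is an eigenvector of the path Laplacian, with eigenvalue $\omega=2-2\cos(\pi/n)\le\pi^2/n^2$. After $T$ sweeps, therefore,
$$\mathbb E[D-\mathrm{LP}]\ge\|\mathbb E\,b\|_1=\Big(1-\frac\omega{2m}\Big)^{mT}\|\theta\|_1\ge\tfrac16\exp(-\pi^2T/n^2).$$
Since $nQ=\Theta(n^2)$, this matches the rate in part 1 of Prop. 4. For $n=\lceil\sqrt T\rceil+2$, both this error and $W\sqrt{m/T}$ are $\Theta(1)$, which matches part 2.

**NMPLP can cycle with six labels.** In [3], NMPLP is derived as block minimization over a star and is stated to converge for all label sets. Exact minimization over the star at $i$, as in [16], also changes the quantities $\gamma_{jk}$ for $j\in N(i)$. The rule in Fig. 1 leaves them unchanged, and the following example shows that this difference matters.

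Color the edges of $K_{3,3}$ properly with colors $1,2,3$. The labels are pairs $(\alpha,k)\in\mathbb Z_4\times\{1,2,3\}$, with $\alpha$ even on the left side and odd on the right. On an edge of color $k$, the potential is $0$ if the two labels are $(\alpha,k)$ and $(\alpha+1,k')$, in either order, for some $\alpha$ and some $k'\ne k$. Otherwise it is $-1$. Every label has a partner with potential $0$.

Say that a node is in phase $\alpha$ if, for each $k$, its incoming message on color $k$ is the indicator of $\{(\alpha,k'):k'\ne k\}$. Half the sum of these messages, minus the one on color $k$, is the indicator of $(\alpha,k)$. The outgoing message on color $k$ is therefore the indicator of $\{(\alpha+1,k'):k'\neq k\}$.

Update the left side first, starting with all its nodes in phase $0$. After successive sweeps they are in phases $2,0,2,\dots$ Their beliefs alternate between disjoint sets of maximizers, and no limit point is a fixed point. Thus convergence of NMPLP in Prop. 4 does not follow from coordinate descent, and it does not extend to arbitrary label sets.

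## 9 Conclusion

On binary pairwise models, MPLP has unique fixed point beliefs and reaches the LP optimum at a linear rate that depends only on the graph. With a cap, a polynomial linear rate holds for all switchable models. Our arguments do not give a rate for EMPLP in a fixed cyclic order, and we do not know whether the cap is necessary for larger clusters. We make no claim for general multi-label potentials, where fixed points can be suboptimal.

## A Proof of Proposition 2

We work at a fixed point and omit the stars. Put $\kappa_{ij}=\frac12(y_{ij}+\sigma y_{ji})$, so that
$$b_i=\kappa_{ij}+\tfrac12e_{ij},\qquad\sigma b_j=\kappa_{ij}+\tfrac12\sigma e_{ji}.$$
If $e_{ij}>0$ then $y_{ij}=|J_{ij}|$, and so $\kappa_{ij}\ge0$. Likewise $e_{ij}<0$ implies $\kappa_{ij}\le0$. Hence $w_ie_{ij}=|e_{ij}|$, and $\kappa_{ij}$ lies between $0$ and $b_i$. By symmetry it also lies between $0$ and $\sigma b_j$.

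Suppose that $w_i>\sigma w_j$. Then $b_i\ge0\ge\sigma b_j$, so $\kappa_{ij}=0$ and $\phi(y)_{ij}=y_{ij}=-\sigma y_{ji}$. At least one of $e_{ij}>0$ and $\sigma e_{ji}<0$ holds, so $\phi(y)_{ij}=|J_{ij}|$. The opposite case is symmetric. Thus $\phi(y)_{ij}(w_i-\sigma w_j)=|J_{ij}||w_i-\sigma w_j|$ on every edge.

Give $x_i$ mean $w_i$, and on each edge couple $x_i$ and $\sigma x_j$ so that they agree as often as possible. This feasible point of the relaxation has value
$$\sum_i\theta_iw_i+\sum_{ij\in E}|J_{ij}|\,(1-|w_i-\sigma w_j|).\tag{12}$$
Substituting $\theta_i=b_i+\sum_j(\phi(y)_{ij}+\frac12e_{ij})$ turns this into $\sum|J_{ij}|+\|b\|_1+\frac12\|e\|_1$. The same substitution shows that this number equals $D(\phi(y))$. Both are therefore equal to $\mathrm{LP}$.

For the margin, let $\beta$ be the least nonzero $|b_i|$, and let $S=\{i:|b_i|=\beta\}$. Multiply the first condition of Eq. 6 by $w_i$ and sum over $S$. Each term $w_i\sigma y_{ji}$ falls into one of three cases.

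- If $e_{ji}\ne0$, the term is $\pm J_{ij}$.
- If $e_{ji}=0\ne e_{ij}$, then $|b_j|=|\kappa_{ij}|<\beta$. So $\kappa_{ij}=0$, and the term is $-w_iy_{ij}=\pm J_{ij}$.
- If $e_{ij}=e_{ji}=0$, then $j\in S$, and the two terms of this edge sum to $2\beta$.

If $k$ edges are of the third kind, then $\beta\,(\sum_{i\in S}(d_i+1)-2k)$ is an integer. The factor in parentheses lies between $1$ and $n+2m$, which gives the claim.

## B Proof of Proposition 6

Let $P_c=\{u_c:\Psi_c=0\}$. This is the polyhedron defined by $\theta_c(s)+u_c\cdot s\le0$ for all valid $s$. Put $P=\prod_cP_c$ and $U=\{u\in P:D(u)=\mathrm{LP}\}$. For $\tau\ge0$, let $\mathrm{sgn}_\tau$ act on each coordinate, returning its sign if its absolute value exceeds $\tau$, and zero otherwise.

All operations below commute with sign changes of coordinates. So, when arguing about a single cluster, we may assume that $\sigma_c=\mathbf 1$.

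**Lemma 1** *Apply Eq. 11 with any $v_c$. Let $M=\max g_c$, and mark new values by primes. Then*
$$\|z_c\|_\infty\le M/r_c,\qquad\Psi_c'\le M-\|z_c\|_1\le(1-1/r)M,$$
*and every $u_c^*\in P_c$ satisfies $\|u_c'-u_c^*\|^2\le\|u_c+v_c-u_c^*\|^2+3M^2$.*

Write $g=g_c$ and $z=z_c$. Since $g(\mathbf 1)+g(-\mathbf 1)=0$, both maxima in Eq. 11 lie in $[-M,M]$. This gives the first claim.

Call $M-g(s)$ the *deficit* of $s$. By the definition of $z$, the deficit is at least $2r_c|z_p|$ for each $p$ with $s_pz_p<0$. It is therefore at least $2\sum_{p:s_pz_p<0}|z_p|=\|z\|_1-z\cdot s$. This proves $\Psi_c'\le M-\|z\|_1$.

Deficits are nonnegative and submodular, so they are subadditive under $\vee$ and under $\wedge$. Fix $\tau\ge0$. For each $p$ with $z_p\ge-\tau$, take a maximizer of $g$ subject to $s_p=1$. Its deficit is $2r_c\max(-z_p,0)\le2r_c\tau$. It therefore equals $-1$ at every $p'$ with $z_{p'}<-\tau$, and so does a global maximizer. The join $s^+$ of all these points equals $1$ exactly on $\{p:z_p\ge-\tau\}$, and has deficit at most $2r_c\sum_p\max(-z_p,0)$.

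Using meets in the same way, the point $s^-$ that equals $1$ exactly on $\{p:z_p>\tau\}$ is valid and has deficit at most $2r_c\sum_p\max(z_p,0)$. Thus
$$\tfrac12\left(g(s^+)+g(s^-)\right)\ge M-r_c\|z\|_1,\qquad\tfrac12(s^++s^-)=\mathrm{sgn}_\tau(z).\tag{13}$$
For large $\tau$ the left side of the inequality is zero, which gives $\|z\|_1\ge M/r$.

Finally, $g(s)\le(u_c+v_c-u_c^*)\cdot s$ for every valid $s$. So Eq. 13 gives $(u_c+v_c-u_c^*)\cdot\mathrm{sgn}_\tau(z)\ge-r_c\|z\|_1$. Integrating over $0\le\tau\le\|z\|_\infty$ yields
$$(u_c+v_c-u_c^*)\cdot z\ge-r_c\|z\|_1\|z\|_\infty\ge-M^2 .$$
Together with $\|z\|^2\le M^2$, this proves the last claim.

**Lemma 2** *The set $U$ is nonempty, and every $u$ satisfies* $\mathrm{dist}(u,U)\le2\sqrt N\,(D(u)-\mathrm{LP})+\sum_c\Psi_c$.

Iterate Eq. 11 with $v=0$. By Lemma 1, $u_c$ moves a total $\ell_1$ distance of at most $\Psi_c$ and converges to a point of $P_c$. The limit $\hat u\in P$ has $\|\hat u-u\|\le\sum_c\Psi_c$ and $D(\hat u)\le D(u)$. So $U$ is nonempty, and it suffices to prove the inequality for $u\in P$.

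Let $F$ equal $\|b\|_1$ on $P$ and $+\infty$ elsewhere. Its subgradients at a point of $P$ are the vectors $\xi_{cp}=\nu_{cp}-w_p$, where $w$ is a subgradient of $\|\cdot\|_1$ at $b$, and $\nu_c$ lies in the cone generated by
$$\mathcal T_c=\{s:\theta_c(s)+u_c\cdot s=0\}.$$
We claim that, for $0<\tau<1$, applying $\mathrm{sgn}_\tau$ preserves both conditions. This is clear for $w$.

For $\nu_c$, note that $\mathcal T_c$ is the set of maximizers of a supermodular function. It is therefore a lattice, and it contains $\pm\mathbf 1$. Let $S$ be a nonempty proper upper level set of $\nu_c$. For $p\in S$ and $p'\notin S$ we have $\nu_{cp}>\nu_{cp'}$, so some $s\in\mathcal T_c$ has $s_p=1$ and $s_{p'}=-1$. Taking the meet over $p'$ and then the join over $p$ shows that the $\pm1$ indicator of $S$ lies in $\mathcal T_c$. The vector $\mathrm{sgn}_\tau(\nu_c)$ is the average of the $\pm1$ indicators of two upper level sets, so the claim follows.

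For a fixed $p$, the values of $\tau$ at which $\mathrm{sgn}_\tau(w_p)\ne\mathrm{sgn}_\tau(\nu_{cp})$ for some $c$ lie within $\max_c|\xi_{cp}|$ of $|w_p|$. Over all $p$, these values have measure at most $2\sqrt N\|\xi\|$. If $\|\xi\|<1/(2\sqrt N)$, some $\tau\in(0,1)$ avoids them. Then zero is a subgradient, and the point lies in $U$.

Now take $u\in P$ and $0<\zeta<1/(2\sqrt N)$, and let $u'$ minimize $F(u')+\zeta\|u'-u\|$. Then $F$ has a subgradient of norm at most $\zeta$ at $u'$, so $u'\in U$. Also $\zeta\|u'-u\|\le F(u)-\mathrm{LP}$. Letting $\zeta\to1/(2\sqrt N)$ proves the lemma.

**Monotonicity.** A sweep replaces $b_p$ by $b_p-d_pv_p+\sum_{c\ni p}z_{cp}$, and $|b_p-d_pv_p|=|b_p|-d_p|v_p|$. Hence $\|b\|_1$ increases by at most $\sum_c(\|z_c\|_1-\|v_c\|_1)$. Since $M\le\Psi_c+\|v_c\|_1$, Lemma 1 shows that $\Psi_c$ increases by at most $\|v_c\|_1-\|z_c\|_1$. So $D$ does not increase.

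**Rate.** We first show that $\Psi_c\le(2r^2-r)\eta_t$ at the start of sweep $t$. This holds for $t=0$. If it holds at $t$, then $M\le2r^2\eta_t$ in that sweep, and Lemma 1 gives $\Psi_c'\le(2r^2-2r)\eta_t\le(2r^2-r)\eta_{t+1}$.

Let $\delta_t=\mathrm{dist}(u^t,U)$, attained at a point $u^*$ with beliefs $b^*$. We have $\|b^*\|_1=\mathrm{LP}$ and $b_pv_p\ge\eta_t|b_p|-d_p\eta_t^2/4$. Therefore
$$\sum_c(u_c^t-u_c^*)\cdot v_c=(b^*-b)\cdot v\le-\eta_t(\|b\|_1-\mathrm{LP})+\tfrac14\ell r\eta_t^2 .$$
By Lemma 2 and the bound on $\Psi_c$,
$$\|b\|_1-\mathrm{LP}\ge\frac{\delta_t}{2\sqrt N}-\tfrac32\sum_c\Psi_c\ge\frac{\delta_t}{2\sqrt N}-3\ell r^2\eta_t .$$
Now sum the last inequality of Lemma 1 over the clusters, using $\|v_c\|^2\le r\eta_t^2$ and $3M^2\le12r^4\eta_t^2$. With $L=20\ell r^4$ we obtain
$$\delta_{t+1}^2\le\delta_t^2-\frac{\eta_t\delta_t}{\sqrt N}+L\eta_t^2.\tag{14}$$

We claim that $\delta_t\le\rho_t$, where $\rho_t=2L\sqrt N\eta_t$. For $t=0$ this follows from Lemma 2, since $\mathrm{LP}\ge0$. The right side of Eq. 14 is convex in $\delta_t$. At $\delta_t=0$ it equals $\rho_t^2/(4LN)$, and at $\delta_t=\rho_t$ it equals $\rho_t^2(1-\frac1{4LN})$. Since $q=1-\frac1{8LN}$, both values are at most $q^2\rho_t^2=\rho_{t+1}^2$, which proves the claim.

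Using $N\le\ell r$, we conclude that
$$D(u^t)-\mathrm{LP}\le\sqrt{\ell r}\,\delta_t+2\ell r^2\eta_t\le42\,\ell^2r^5\eta_t .$$
Each coordinate of $u$ moves by at most $(1+2r^2)\eta_t$ in sweep $t$. So $u^t$ converges, and its limit lies in $U$.
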